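\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\ff}{\mathfrak f}
\newcommand{\BB}{\mathfrak B}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}

\title{Rank Conditions along Lie Arcs and Sharp Small-Time Estimates\\
for Projected Controllability of Nonlocal Continuity Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a driftless, control-linear nonlocal continuity equation and a finite-dimensional observable of its solution, both smooth in the sense of displacement lifts. Goncharova, Pogodaev and Staritsyn proved that the observable is locally controllable if the projected Lie brackets have full rank at the initial measure. We show that it is enough to have full rank along a formal arc on which the observable is constant. This weaker condition is also necessary if the control must be a Lipschitz function of the target, with a constant polynomial in the inverse control time. We further characterize controllability that withstands perturbations of polynomial size, and we compute the order of the volume of the reachable set from brackets. Under the original rank condition, we find the asymptotics of the minimum time and of the radius of the reachable neighborhood. We also give a number of residual layers that suffices for exact local control and is sharp in the worst case. Small-time controllability without further qualification is characterized for analytic data and finitely supported measures. For general smooth data it is not determined by derivatives at the initial measure.
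\end{abstract}

\noindent\textbf{Keywords:} nonlocal continuity equation, projected controllability, Lie brackets, reachable sets, semialgebraic geometry.

\noindent\textbf{MSC Classification:} 93B05, 93B03, 93B27, 53C17, 14P10.

\section{Introduction}

The state of an interacting population is a probability measure, but the aim of control is often a short list of numbers computed from it. Goncharova, Pogodaev and Staritsyn~\cite{GPS} call a nonlocal continuity equation \emph{locally projected controllable} (LPC) when the attainable values of such an observable $g$ cover a neighborhood of its initial value. Their main theorem~\cite[Theorem~2]{GPS} derives LPC from a rank condition: the derivatives of $g$ along iterated brackets of the controlled fields span $\R^N$ at the initial measure.

This condition is far from necessary. It fails, for every choice of the fields, when the initial measure is a critical point of the observable. It also says nothing about the size of the neighborhood. The conclusion of~\cite{GPS} asks for necessary conditions, for a quantitative theory, and for the effect of a finite-depth discretization. We treat these problems through one question: \emph{what do the iterated derivatives of $g$ at the initial measure determine about the set of observations reachable in a short time?}

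\subsection{Background and related results}

\paragraph{Controllability of observations.}
Bracket conditions for linear observations in Banach spaces go back to Hermes~\cite{Hermes}. For projections of fluid equations, see~\cite{AS06,Shirikyan}. The closest work is~\cite{GPS}, from which we take the setting and the lift to a Banach space of maps. Boulard, Hayat, Piccoli and Tr\'elat~\cite{BHPT} have since proved a commutation criterion and commutator estimates for nonlocal fields, leaving controllability for future work.

\paragraph{Ball--box estimates.}
When the whole of a finite-dimensional state is observed, small reachable sets are described by the ball--box theorem~\cite{NSW,Jean}. An inner estimate on Banach manifolds is given in~\cite{Arguillere}, and projections of control balls along flow lines appear in~\cite{TW}. Our use of free nilpotent groups follows the idea of Rothschild and Stein~\cite{RS}, together with the Chen--Fliess expansion~\cite{Chen,Fliess}. For a nonlinear observation the classical exponents are no longer the right ones, because unobserved directions contribute at higher order.

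\paragraph{Higher-order and stable openness.}
Sufficient conditions for openness at a singular point are developed in~\cite{Frankowska,Sussmann} and~\cite[Chapter~20]{AgrachevSachkov}. Linearizing along an auxiliary trajectory that comes back to its initial value is Coron's return method~\cite{Coron}. Theorem~\ref{thm:arc} identifies exactly when this method, applied to the observation, works at polynomial cost. Its finite form rests on the argument of Tougeron's implicit function theorem~\cite{Tougeron}. The link between robust zeros and maps to spheres, used in Theorem~\ref{thm:stable}, is taken from Franek and Kr\v{c}\'al~\cite{FK}. High-order perturbations of analytic systems with fully observed state are studied in~\cite{Jafarpour}.

\paragraph{Finite depth.}
Marcotte and Bruna~\cite[Proposition~2.9]{MB} show that full Lie rank in finite dimension gives exact interpolation by finitely many residual layers. They do not bound the total depth.

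\subsection{Main results}

All results concern driftless control-linear equations, with fields and observable smooth at the initial measure.

The principal result, Theorem~\ref{thm:arc}, replaces the rank condition at a point by a rank condition along a formal arc in the Lie algebra. The condition of~\cite{GPS} is the case of the zero arc. The new condition is equivalent to LPC with controls that are Lipschitz in the target, with a constant bounded by a power of $1/T$, where $T$ is the control time. Theorem~\ref{thm:stable} gives a still weaker condition, necessary and sufficient for LPC to survive continuous perturbations of size a power of $T$. For a scalar observable it characterizes LPC at a polynomial rate.

Theorem~\ref{thm:volume} computes the order of the volume of the reachable set with no rank hypothesis, and so yields a necessary condition for LPC at a polynomial rate. Under the rank condition with brackets of length at most $r$, Theorem~\ref{thm:sharp} gives the asymptotics of the minimum time. It also shows that the reachable radius is asymptotic to a constant times $T^\alpha$, with rational $\alpha\le r$. Under the same condition, order $T^{2-r}$ residual layers suffice, and for $r\ge3$ this many may be needed (Theorem~\ref{thm:depth}).

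We characterize unqualified small-time LPC only for analytic data and finitely supported measures (Theorem~\ref{thm:atoms}). Example~2 shows that in the smooth class no condition on the derivatives at the initial measure can do so.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} introduces polynomial models of a system in a Banach space, and Section~\ref{sec:measures} recalls the dynamics of measures. The main theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:depth} treats finite depth, and Section~\ref{sec:examples} contains examples. The appendices give the geometric tools and the proofs.

\section{Preliminaries}\label{sec:prelim}

Positive constants $c,C$ may change from line to line and do not depend on $T$ or on the control. All estimates are for small $T>0$. We write $a\asymp b$ for $cb\le a\le Cb$. A function of $T$ is \emph{flat} if it is $O(T^k)$ for every $k$.

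\subsection{Reachable observations}

Let $\mathcal D$ be an open subset of a real Banach space $Y$. Let $v_1,\dots,v_m\colon\mathcal D\to Y$ and $g\colon\mathcal D\to\R^N$ be smooth, and fix $x_0\in\mathcal D$. We normalize $g(x_0)=0$. Let $U\subset\R^m$ be a compact set containing $[-1,1]^m$. The set $\cU_T$ of measurable controls $[0,T]\to U$ carries the distance $\|u-u'\|_1=\sum_j\int_0^T|u_j-u_j'|\dd t$. For small $T$ and all $u\in\cU_T$, the problem
\begin{equation}\label{eq:ode}
\dot x=\sum_{j=1}^m u_j(t)v_j(x),\qquad x(0)=x_0,
\end{equation}
has a unique solution $x^u$ on $[0,T]$, which stays within $CT$ of $x_0$. Put
\[
E_T(u)=g(x^u(T)),\qquad \cR_T=E_T(\cU_T),\qquad \tau(y)=\inf\{T: y\in\cR_T\}.
\]
The sets $\cR_T$ increase with $T$. They are Lebesgue measurable, being continuous images of Polish spaces. The \emph{reachable radius} and the \emph{stability margin} are
\[
\rho(T)=\dist(0,\R^N\setminus\cR_T),\qquad
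\sigma(T)=\inf\bigl\{\sup|\Psi-E_T| : \Psi\in C(\cU_T;\R^N\setminus\{0\})\bigr\}.
\]
Taking $\Psi=E_T-y$ with $y\notin\cR_T$ shows that $\sigma\le\rho$. Likewise, a continuous map at distance less than $\sigma(T)/2$ from $E_T$ attains every $y$ with $|y|\le\sigma(T)/2$.

\begin{definition}
The system is \emph{small-time LPC} if $\rho(T)>0$ for all small $T$. It is \emph{LPC at a polynomial rate} if $\rho(T)\ge T^\kappa$, and \emph{stably LPC} if $\sigma(T)\ge T^\kappa$, for some $\kappa$ and all small $T$.
\end{definition}

\subsection{Polynomial models}

Let $\ff$ be the free Lie algebra on letters $a_1,\dots,a_m$, viewed inside the free associative algebra. The letter $a_j$ acts on smooth functions by $L_jf=Df[v_j]$. A word $w=j_1\dots j_n$, of length $|w|=n$, acts by $L_w=L_{j_1}\cdots L_{j_n}$. Elements of $\ff$ then act as vector fields. We write $|B|$ for the length of a bracket monomial $B$. The \emph{rank condition of step $r$} is
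\begin{equation}\label{eq:rank}
\operatorname{span}\{(Bg)(x_0):|B|\le r\}=\R^N.
\end{equation}

Let $\pi_k$ discard all terms of degree greater than $k$. The space $\ff_k=\pi_k\ff$ is a nilpotent Lie group under $z*z'=\pi_k\log(e^ze^{z'})$. The dilation $\delta_T$ multiplies terms of degree $j$ by $T^j$. Fix a Euclidean norm on $\ff_k$ for which different degrees are orthogonal, and let $\BB_k$ be its closed unit ball. For a smooth map $f$, define the polynomials
\[
p_k^f(z)=\bigl((\pi_ke^z)f\bigr)(x_0),\qquad p_k=p_k^g,\qquad z\in\ff_k .
\]
They depend only on the values $(L_wf)(x_0)$ and $(L_wg)(x_0)$, respectively, with $|w|\le k$.

The signature $S(u)$ of $u\in\cU_T$ is the series with coefficients
\[
S_{j_1\dots j_n}(u)=\int_{0<t_1<\dots<t_n<T}u_{j_1}(t_1)\cdots u_{j_n}(t_n)\dd t_1\cdots\mathrm dt_n
\]
and constant term $1$. By Chen's theorem~\cite{Chen}, $z_k(u)=\pi_k\log S(u)$ belongs to $\ff_k$, and concatenation of controls corresponds to the product $*$. The next two lemmas put standard facts in the form we need.

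\begin{lemma}\label{lem:model}
Fix $k\ge1$.
\begin{enumerate}[label=(\alph*)]
\item The map $z_k$ is continuous from $\cU_T$ into $\delta_{CT}\BB_k$. For smooth $f$, uniformly in $u\in\cU_T$,
\[
f(x^u(T))=p_k^f(z_k(u))+O(T^{k+1}).
\]
\item For $z$ in a neighborhood of some $\delta_c\BB_k$, there are controls $u_{T,z}(t)=u_{1,z}(t/T)$ with $z_k(u_{T,z})=\delta_Tz$. They are constant on a fixed number of equal subintervals, and their values lie in $[-1,1]^m$ and are smooth in $z$. The observation reached by $u_{T,z}$ from a point $x$ near $x_0$ is
\begin{equation}\label{eq:smoothmodel}
\bigl((\pi_ke^{\delta_Tz})g\bigr)(x)+T^{k+1}R(x,T,z),
\end{equation}
where $R$ is smooth near $\{x_0\}\times\{0\}\times\delta_c\BB_k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ball}
Under~\eqref{eq:rank}, for all $x$ near $x_0$ and all small $T$, every $y$ with $|y-g(x)|\le cT^r$ is reached from $x$ in time $T$, by a control depending continuously on $y$.
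\end{lemma}

\section{Dynamics on the space of measures}\label{sec:measures}

We recall the framework of~\cite{GPS}. Let $Q$ be a separable Banach space and $\mathcal P(Q)$ the set of its Borel probability measures. Given nonlocal vector fields (NVFs) $V_j\colon Q\times\mathcal P(Q)\to Q$, put $F(q,\mu,\mathrm u)=\sum_j\mathrm u_jV_j(q,\mu)$ and consider
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\operatorname{div}\bigl(F(\cdot,\mu_t,u(t))\mu_t\bigr)=0,\qquad\mu_0=\vartheta .
\end{equation}
For $X\in C_b(Q;Q)$, set $\vartheta^X=(\id+X)_\sharp\vartheta$. The lifts of an observable $g$ and of an NVF $V$ are
\[
\widehat g(X)=g(\vartheta^X),\qquad \widehat V(X)(q)=V\bigl(q+X(q),\vartheta^X\bigr).
\]
The data are \emph{smooth at $\vartheta$} if these lifts are smooth near $X=0$, with values in $\R^N$ and $C_b(Q;Q)$. This holds for integral functionals and NVFs whose kernels are smooth and bounded with all derivatives~\cite[Lemma~1]{GPS}.

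By~\cite[Proposition~1]{GPS}, the characteristic solution of~\eqref{eq:CE} is $\mu_t=\vartheta^{X_t}$, where $X_t$ solves~\eqref{eq:ode} with $Y=C_b(Q;Q)$, $v_j=\widehat V_j$ and $x_0=0$. The operators $L_j$ of the lifted system are the lifts of
\[
(L_jf)(\mu)=\frac{\mathrm d}{\mathrm d\eps}\Big|_{\eps=0}f\bigl([\id+\eps V_j(\cdot,\mu)]_\sharp\mu\bigr).
\]
All notions of Section~\ref{sec:prelim} therefore apply to~\eqref{eq:CE}, and we write $\vartheta$ for $x_0$. The hypothesis of~\cite[Theorem~2]{GPS} is~\eqref{eq:rank} for some $r$.

\section{Main results}\label{sec:main}

From now on $V_1,\dots,V_m$ and $g$ are smooth at $\vartheta$, and $g(\vartheta)=0$. Theorems~\ref{thm:arc}--\ref{thm:sharp} use only the lifted equation, so they hold equally for any system~\eqref{eq:ode}.

\subsection{The rank condition along an arc}

\begin{definition}
A \emph{Lie arc} is a formal series $Z(t)=\sum_{n\ge1}t^nZ_n$ with $Z_n\in\ff$. The value of a smooth functional $f$ along $Z$ is the formal power series
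\[
f[Z](t)=\bigl(e^{Z(t)}f\bigr)(\vartheta).
\]
For $\mathbf P=(P_1,\dots,P_N)\in\ff^N$, put $\Delta_{\mathbf P}=\det(P_1g,\dots,P_Ng)$.
\end{definition}

Each coefficient of $f[Z]$ is a finite combination of the numbers $(L_wf)(\vartheta)$, so no convergence is involved. Since $Z(t)$ is a derivation, $f\mapsto f[Z]$ is a ring homomorphism. The order of vanishing of a series at $t=0$ is denoted by $\ord$.

\begin{theorem}[A necessary and sufficient rank condition]\label{thm:arc}
The following assertions are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are a Lie arc $Z$ and $\mathbf P\in\ff^N$ such that
\begin{equation}\label{eq:arc}
g[Z]=0,\qquad \Delta_{\mathbf P}[Z]\ne0 .
\end{equation}
\item There are a Lie arc $Z$ with finitely many terms, $\mathbf P\in\ff^N$ and an integer $d\ge0$ such that $\ord\Delta_{\mathbf P}[Z]=d$ and $g[Z]=O(t^{2d+1})$.
\item There is $\kappa>0$ such that, for every small $T$, one can assign controls $u^y\in\cU_T$ to the targets $|y|\le T^\kappa$ with
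\[
E_T(u^y)=y,\qquad \|u^y-u^{y'}\|_1\le T^{-\kappa}|y-y'| .
\]
These controls are constant on a number of equal subintervals independent of $T$ and $y$, and their values are smooth in $y$.
\item There are $\kappa>0$, times $T_n\to0$ and controls $u_n\in\cU_{T_n}$ with $E_{T_n}(u_n)=0$, such that each $y$ in some neighborhood of $0$, depending on $n$, is reached by a control $u\in\cU_{T_n}$ with $\|u-u_n\|_1\le T_n^{-\kappa}|y|$.
\end{enumerate}
\end{theorem}

We call~\eqref{eq:arc} the \emph{arc condition}. Taking $Z=0$ and $d=0$ in (ii) recovers the hypothesis of~\cite[Theorem~2]{GPS}, and (iii) strengthens its conclusion. In general, the arc describes a motion that keeps the observation fixed and takes the hidden part of the state to where the projected rank is full. A certificate of type (ii) involves finitely many derivatives of $g$ at $\vartheta$.

\subsection{Stable controllability}

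A map such as $\zeta\mapsto\zeta^2$ on $\mathbb C$ covers a neighborhood of zero although it has no regular zero. The next criterion includes this mechanism. For $\eps>0$, consider
\begin{equation}\label{eq:sphere}
p_k\colon\{z\in\delta_T\BB_k:|p_k(z)|\ge\eps\}\longrightarrow\R^N\setminus\{0\}.
\end{equation}
Let $\eps_k(T)$ be the supremum of those $\eps$ for which~\eqref{eq:sphere} is not homotopic to a constant, and let $\eps_k(T)=0$ if there are none. A map with empty domain counts as constant.

\begin{theorem}[A criterion for stable LPC]\label{thm:stable}
For every $k$, either $\eps_k(T)\asymp T^{\beta_k}$ with rational $\beta_k\ge1$, or $\eps_k(T)=0$ for small $T$, in which case we put $\beta_k=\infty$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item The system is stably LPC if and only if $\beta_k<k+1$ for some $k$. In that case $\sigma(T)\asymp T^\beta$, where $\beta=\beta_k$ for any such $k$. Otherwise $\sigma$ is flat.
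\item The arc condition implies stable LPC. Under~\eqref{eq:rank}, $\beta\le r$.
\item If $N=1$, then $\sigma=\rho$, so (a) characterizes LPC at a polynomial rate.
\end{enumerate}
\end{theorem}

\begin{remark}
For $N=1$, $\eps_k(T)$ is the smaller of $\max p_k$ and $-\min p_k$ over $\delta_T\BB_k$. For $N=2$, the map~\eqref{eq:sphere} is not homotopic to a constant exactly when it has nonzero winding number on some loop. The exponent $\beta$ does not depend on $U$.
\end{remark}

\subsection{The size of the reachable set}

Let $\mathbf B=(B_1,\dots,B_N)$ range over tuples of bracket monomials, and $w$ over all words, including the empty one. With $\min\emptyset=\infty$, define
\begin{equation}\label{eq:nu}
\nu=\min\bigl\{|B_1|+\dots+|B_N|+|w| : (L_w\Delta_{\mathbf B})(\vartheta)\ne0\bigr\}.
\end{equation}

\begin{theorem}[Volume of the reachable set]\label{thm:volume}
If $\nu<\infty$, then $\vol\cR_T\asymp T^\nu$. If $\nu=\infty$, then $\vol\cR_T$ is flat. In particular, the inequality $\rho(T)\ge cT^\kappa$ along a sequence $T\to0$ forces $\nu\le N\kappa$.
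\end{theorem}

The classical volume estimate~\cite{NSW} uses the determinants only at the center. For observations, the word $w$ in~\eqref{eq:nu} cannot be omitted, even under the rank condition (Example~2).

Let $\tau_r(y)$ be the infimum of those $T$ for which some $u\in\cU_T$ satisfies
\[
\sum_{1\le|w|\le r}S_w(u)\,(L_wg)(\vartheta)=y .
\]
This is a minimum-time problem on the finite-dimensional group $\ff_r$.

\begin{theorem}[Sharp asymptotics under the rank condition]\label{thm:sharp}
Assume~\eqref{eq:rank}. Then, as $y\to0$,
\[
\tau(y)=\tau_r(y)\bigl(1+O(\tau_r(y)^{1/r})\bigr).
\]
There are $c_*>0$ and a rational $\alpha$ such that
\[
\lim_{T\downarrow0}T^{-\alpha}\rho(T)=c_*,\qquad \nu/N\le\alpha\le\beta\le r .
\]
The exponent is determined by $\dist\bigl(0,\R^N\setminus p_r(\delta_T\BB_r)\bigr)\asymp T^\alpha$.
\end{theorem}

\subsection{Finitely many particles}

For finitely supported measures and analytic data, a curve criterion for openness of analytic germs applies. This case includes softmax attention acting on finitely many tokens.

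\begin{theorem}[A criterion for small-time LPC]\label{thm:atoms}
Let $Q=\R^n$ and $\vartheta=\sum_{i=1}^s\lambda_i\delta_{q_i}$, with distinct $q_i$. Put $\mu_{\mathbf x}=\sum_i\lambda_i\delta_{x_i}$. Suppose that $g(\mu_{\mathbf x})$ and all $V_j(x_i,\mu_{\mathbf x})$ are real analytic in $\mathbf x$ near $\mathbf q=(q_1,\dots,q_s)$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item the system is small-time LPC;
\item it is LPC at a polynomial rate;
\item for every real analytic curve $y$ in $\R^N$ with $y(0)=0$, there are an integer $\ell\ge1$ and a Lie arc $Z$ with $g[Z](t)=y(t^\ell)$.
\end{enumerate}
\end{theorem}

\section{Transformers of finite depth}\label{sec:depth}

A residual network with $J$ layers and step $h=T/J$ replaces~\eqref{eq:CE} by
\begin{equation}\label{eq:euler}
\Xi^{i+1}=\Xi^i+hF(\Xi^i,\mu^i,\mathrm u^i),\qquad \mu^i=\Xi^i_\sharp\vartheta,\qquad\Xi^0=\id,
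\end{equation}
where $\mathrm u^0,\dots,\mathrm u^{J-1}\in[-1,1]^m$. For empirical $\vartheta$ and attention fields, this is the token update discussed in~\cite[Section~5]{GPS}.

\begin{theorem}[Number of layers]\label{thm:depth}
Suppose that~\eqref{eq:CE} is stably LPC with exponent $\beta$. There are $c,C>0$ such that, for all small $T$ and all $J\ge CT^{2-\beta}$, the outputs $g(\mu^J)$ of~\eqref{eq:euler} include every $y$ with $|y|\le cT^\beta$. In particular, $J\ge CT^{2-r}$ suffices under~\eqref{eq:rank}.

For every $r\ge3$ there is a system satisfying~\eqref{eq:rank}, with $N=1$ and $\beta=r$, that has no positive output when $T$ is small and $J\le\frac12(2T)^{2-r}$.
\end{theorem}

The obstruction is a quadratic error of fixed sign, which reversing a control does not cancel. Thus, from step three on, the rank condition does not guarantee small-time LPC at any fixed depth.

\section{Examples}\label{sec:examples}

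Here $m=2$ and $U=[-1,1]^2$. All kernels are multiplied by smooth compactly supported cutoffs equal to one near the support of $\vartheta$. This makes the data smooth at $\vartheta$ and does not affect small times.

\subsection{Example 1. An interacting ensemble with zero projected rank}

Let $Q=\R^3$, with coordinates $q=(b,s,x)$, and let $\vartheta$ be the uniform measure on $[0,1]\times\{0\}\times\{0\}$. For $\theta\in[0,1)$, take
\[
V_1=\Bigl(0,\,1,\,bx+\int x'\dd\mu(q')\Bigr),\qquad V_2=(0,0,1),\qquad g(\mu)=\int(b-\theta-s)x^2\dd\mu .
\]
The label $b$ is conserved, so the lifted system reduces to one on $\R\times C[0,1]$:
\[
\dot s=u_1,\qquad \dot x=u_1Ax+u_2\mathbf 1,\qquad (Ax)(b)=bx(b)+\int_0^1x .
\]
The observable is $g=I_{\theta+s}(x)$, where $I_\theta(x)=\int_0^1(b-\theta)x(b)^2\dd b$. Its differential vanishes at the origin, so the rank condition of~\cite{GPS} fails for every $\theta$.

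Bracketing $v_1$ with a constant field $(0,\phi)$ gives $(0,-A\phi)$, and $A^n\mathbf 1$ is a monic polynomial of degree $n$. Hence, for each polynomial $\phi$ of degree at most $n$, the field $(0,\phi)$ is represented by some $P_\phi\in\ff_{n+1}$.

\emph{The arc condition holds for $0<\theta<1$.} By the Weierstrass theorem, $I_\theta$ is indefinite on polynomials. Choose a polynomial $\phi\ne0$ with $I_\theta(\phi)=0$, and put $\psi=(b-\theta)\phi$ and $Z=tP_\phi$. Then
\[
g[Z]=0,\qquad (P_\psi g)[Z]=2t\int_0^1\psi^2\dd b\ne0 .
\]

\emph{The rate can be an arbitrarily high power.} Let $\theta_n$ be the minimum of $\int b\phi^2/\int\phi^2$ over nonzero polynomials of degree less than $n$. By Gauss quadrature, it is the least zero of the $n$th Legendre polynomial on $[0,1]$. Thus $\theta_1=1/2$, and $\theta_n$ decreases strictly to $0$. We claim that
\[
\rho(T)\asymp T^{2n+2}\qquad\text{for }\theta_{n+1}<\theta<\theta_n .
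\]
Indeed, $x(T)=\int_0^Tu_2(t)e^{(s(T)-s(t))A}\mathbf 1\dd t=\phi+O(T^{n+1})$ with $\deg\phi<n$. If $\theta<\theta_n$, the form $I_{\theta+s}$ is uniformly positive definite on such polynomials for small $s$. Therefore, with the $L^2$ norm,
\begin{equation}\label{eq:legendre}
E_T(u)\ge c\|\phi\|^2-C\|\phi\|T^{n+1}-CT^{2n+2}\ge-C'T^{2n+2}.
\end{equation}
If $\theta>\theta_{n+1}$, choose $\phi$ of degree at most $n$ with $I_\theta(\phi)<0$. Apply Lemma~\ref{lem:model}(b) with $k=2n+2$ and $\delta_Tz=\eps T^{n+1}P_\phi$, for a small fixed $\eps$. The output is $\eps^2T^{2n+2}I_\theta(\phi)+O(T^{2n+3})$. The control $(0,1)$ gives $(\frac12-\theta)T^2>0$. Since $\cR_T$ is an interval, the claim follows. The rate is thus not bounded in terms of the dimension and the degrees of the data.

\emph{For $\theta=0$, LPC holds at a flat rate.} Now~\eqref{eq:legendre} holds for every $n$, so $\rho$ is flat and the arc condition fails. On the other hand, the span of $\{e^{sA}\mathbf 1:0\le s\le T/2\}$ is dense in $C[0,1]$, because its closure contains every $A^n\mathbf 1$. So $I_{T/2}$ is indefinite on the span of finitely many functions $e^{s_iA}\mathbf 1$. Use the control $(1,0)$ for a total time $T/2$, interrupted by pulses of $u_2$ of total duration $T/2$. For all small $\xi$ this reaches $s=T/2$ and $x=\sum_i\xi_ie^{s_iA}\mathbf 1$, with amplitudes linear in $\xi$. The output is an indefinite quadratic form in $\xi$, and it has regular zeros arbitrarily close to the origin.

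Hence, for every small $T$, all nearby targets are reached by controls smooth in the target. The polynomial bound in Theorem~\ref{thm:arc}(iv) therefore cannot be dropped, and Theorem~\ref{thm:atoms} does not extend to general measures, even for polynomial data.

\subsection{Example 2. Fractional exponents and strict implications}

Let $\vartheta$ be the Dirac mass at the origin and $g(\mu)=\int\gamma\dd\mu$.

On $\R^3$ take $V_1=\partial_x$, $V_2=\partial_y+x^{r-1}\partial_z$ and $\gamma=z+x^4-xy^4$, with $r\ge6$. The least step in~\eqref{eq:rank} is $r$. At time $T$, the pair $(x,y)$ fills $[-T,T]^2$, while $|z|\le T^r$. On this square $x^4-xy^4$ has maximum of order $T^4$ and minimum $-3\cdot4^{-4/3}T^{16/3}$. Hence
\[
\nu=4,\qquad\alpha=16/3,\qquad c_*=3\cdot4^{-4/3}.
\]
Neither exponent equals the least step of the rank condition.

Next take $V_1=\partial_x$ and $V_2=\partial_y$ on $\R^2$, and identify the target plane with $\mathbb C$. For $\gamma=(x+iy)^2$, constant controls and a degree argument give $\sigma(T)\ge T^2$. The arc condition fails, since $g[Z]=0$ forces $x[Z]=y[Z]=0$, and then every $\Delta_{\mathbf P}[Z]$ vanishes.

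With the same fields, compare
\[
\gamma=(x^2+iy^2)^4,\qquad \widetilde\gamma=\bigl(x^2+\omega+i(y^2+\omega)\bigr)^4,\qquad\omega=e^{-1/(x^2+y^2)} .
\]
The first has $\rho(T)\ge T^8$. The second omits the positive real axis, because away from the origin the argument of its base lies in $(0,\pi/2)$. The two observables have the same derivatives at $\vartheta$, so these derivatives do not determine LPC. By Theorem~\ref{thm:stable}, the first system is not stably LPC. Finally, $\gamma=x^2$ has $\nu=2$ and is not LPC. Together with Example~1, this shows that each implication below is strict:
\[
\text{rank condition}\Rightarrow\text{arc condition}\Rightarrow\text{stable LPC}\Rightarrow\text{LPC at a polynomial rate}\Rightarrow\nu<\infty .
\]

\section{Conclusion}

For smooth driftless equations, the derivatives of the observable at the initial measure decide Lipschitz controllability at polynomial cost, stable controllability, and the order of the reachable volume. Under the rank condition, finitely many of them also give the leading term of the minimum time. They do not decide unqualified LPC.

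We have not treated equations with drift. It also remains open to characterize small-time LPC for analytic data and general measures, where Example~1 shows that flat rates occur.

\appendix

\section{Semialgebraic and subanalytic sets}\label{app:tools}

We use the following standard facts~\cite{BCR,BM,YC}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. The same holds for subanalytic sets when all variables are bounded.

\begin{enumerate}[label=(S\arabic*)]
\item A nonnegative semialgebraic function of $T>0$, or one whose graph is bounded and subanalytic in $\R^2$, either vanishes for small $T$ or is asymptotic to $cT^a$, with $c>0$ and $a$ rational.
\item (Curve selection.) A point in the closure of a semialgebraic or subanalytic set is the initial point of an analytic curve that lies in the set for small $t>0$.
\item (Hardt triviality.) The base of a semialgebraic family splits into finitely many path-connected semialgebraic sets, over each of which the family is homeomorphic to a product, compatibly with the projection. In particular, the members of the family have a bounded number of components.
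\item A semialgebraic family of surjections has a semialgebraic family of right inverses. In a semialgebraic family of subsets of a fixed ball, each of dimension at most $N$, the $N$-dimensional Hausdorff measure is bounded.
\end{enumerate}

If $A$ ranges over a semialgebraic family of subsets of a fixed ball in $\R^N$, then
\begin{equation}\label{eq:tube}
\vol\bigl(A+[-\eps,\eps]^N\bigr)\le\vol A+C\eps,\qquad0<\eps\le1 .
\end{equation}
To see this, thicken in one coordinate at a time. By (S3), the sections by lines parallel to that axis have a bounded number of components, so their lengths increase by at most $C\eps$. Now apply Fubini's theorem.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:model}}

Iterated integrals are continuous on $\cU_T$. Rescaling time gives $z_k(\cU_T)=\delta_Tz_k(\cU_1)$, and $z_k(\cU_1)$ is bounded. Iterate the identity
\[
f(x^u(t))=f(x_0)+\sum_j\int_0^tu_j(s)(L_jf)(x^u(s))\dd s
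\]
$k+1$ times. This gives $\sum_{|w|\le k}S_w(u)(L_wf)(x_0)$ plus integrals of order $k+1$. Their integrands are bounded for small $T$, which proves (a).

Identify $\R^m$ with the elements of degree one, and put $\Sigma_n(b)=b_1*\dots*b_n$ for $b\in(\R^m)^n$. The letters generate $\ff_k$, so by the Chow--Rashevskii theorem the images of the $\Sigma_n$ cover $\ff_k$. By Sard's theorem, some $\Sigma_n$ is a submersion at some $b$. Then $\Sigma_{2n}$ vanishes at $(b_1,\dots,b_n,-b_n,\dots,-b_1)$ and is a submersion there. Since $\Sigma_{2n}(\lambda\,\cdot)=\delta_\lambda\Sigma_{2n}$, we may assume that all coordinates of this point have modulus less than $1/(2n)$.

Let $z\mapsto b(z)$ be a smooth local right inverse of $\Sigma_{2n}$ through this point, satisfying the same bound. Let $u_{1,z}$ equal $2n\,b_i(z)$ on the $i$th of $2n$ equal subintervals of $[0,1]$. Then $z_k(u_{T,z})=\delta_Tz$.

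The endpoint from $x$ is a composition of time-one flows of the fields $T\sum_jb_{ij}(z)v_j$. It is smooth in $(x,T,z)$, also at $T=0$ and for small negative $T$. By (a), applied at $x$, the observation differs from the first term of~\eqref{eq:smoothmodel} by a smooth map whose $T$-derivatives of order at most $k$ vanish at $T=0$. Taylor's formula with integral remainder gives (b). \qed

\subsection{Proof of Lemma~\ref{lem:ball}}

Choose monomials $B_i$ of length at most $r$ such that $M(x)=(B_1g,\dots,B_Ng)(x)$ is invertible at $x_0$. Apply Lemma~\ref{lem:model}(b) with $k=r$ and $z=\sum_iT^{r-|B_i|}\xi_iB_i$, for small $\xi$. Then $\delta_Tz=T^r\sum_i\xi_iB_i$, and the observation is
\[
g(x)+T^r\bigl(M(x)\xi+TR_1(x,T,\xi)\bigr)
\]
with smooth $R_1$. By the implicit function theorem, the equation $M(x)\xi+TR_1=\eta$ has a smooth solution $\xi(x,T,\eta)$ near $(x_0,0,0)$. Take $\eta=T^{-r}(y-g(x))$. \qed

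\subsection{Proof of Theorem~\ref{thm:arc}}

For a Lie arc $Z$ and a tuple $\mathbf P$, write $\xi\cdot\mathbf P=\sum_i\xi_iP_i$ and define the formal series
\[
H(t,\xi)=\bigl(e^{Z(t)}e^{\xi\cdot\mathbf P}g\bigr)(\vartheta),\qquad M(t)=\partial_\xi H(t,0).
\]
The columns of $M$ are $(P_ig)[Z]$. Hence $\det M=\Delta_{\mathbf P}[Z]$.

\medskip\noindent\emph{(ii)$\Rightarrow$(i).}
Write $g[Z]=t^{2d+1}h(t)$. The matrix $t^dM^{-1}$ has entries in $\R[[t]]$. Substitute $\xi=t^{2d+1}M^{-1}\eta$, which is divisible by $t^{d+1}$. Then
\[
H=t^{2d+1}\bigl(h(t)+\eta+tH_2(t,\eta)\bigr),
\]
where $H_2$ is a series in $t$ with coefficients polynomial in $\eta$. The equation $\eta=-h-tH_2(t,\eta)$ determines the coefficients of a solution $\eta(t)$ one after another. By the Baker--Campbell--Hausdorff formula, $e^Ze^{\xi(t)\cdot\mathbf P}=e^{Z'}$ for a Lie arc $Z'$. We have $g[Z']=0$ and $\Delta_{\mathbf P}[Z']=\Delta_{\mathbf P}[Z]+O(t^{d+1})\ne0$.

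\medskip\noindent\emph{(i)$\Rightarrow$(iii).}
Let $d=\ord\Delta_{\mathbf P}[Z]$, and discard the terms $t^nZ_n$ with $n>2d+2$. Now $g[Z]=O(t^{2d+3})$, and $d$ is unchanged. Choose an integer $\ell$ larger than the degrees of all the remaining $Z_n$ and of all the $P_i$. Put $t=T^\ell$, $k=\ell(2d+3)$, and
\[
z(T,\xi)=\delta_T^{-1}\pi_k\log\bigl(e^{Z(t)}e^{t\xi\cdot\mathbf P}\bigr),\qquad|\xi|\le1 .
\]
In the product of exponentials and in its logarithm, every word of length $j\ge1$ carries a power of $T$ greater than $j$. So $z$ is a polynomial that vanishes at $T=0$, and the terms removed by $\pi_k$ are divisible by $T^{k+1}$.

By Lemma~\ref{lem:model}(b), the map $G(T,\xi)=E_T(u_{T,z(T,\xi)})$ is smooth up to $T=0$, and its Taylor polynomial of order $k$ in $T$ agrees with that of $H(t,t\xi)$. In particular, $\Gamma=\partial_\xi G(T,0)$ agrees with $tM(t)$ up to $O(t^{2d+3})$. As $\ord\det M=d$, Cramer's rule gives the second of the estimates
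\[
|G(T,0)|\le Ct^{2d+3},\qquad\|\Gamma^{-1}\|\le Ct^{-d-1},\qquad\|\partial_\xi^2G\|\le C .
\]
On a ball $|\xi|\le c_1t^{d+1}$, the map $\xi\mapsto\xi-\Gamma^{-1}(G(T,\xi)-y)$ has Lipschitz constant at most $1/2$. For small $T$ and $|y|\le c_2t^{2d+2}$, it maps this ball into its interior. Its fixed point $\xi(y)$ solves $G(T,\xi)=y$, is smooth in $y$, and has Lipschitz constant at most $Ct^{-d-1}$. The values of $u_{T,z(T,\xi)}$ are smooth in $\xi$, with derivatives bounded uniformly in $T$. This proves (iii) with $\kappa=\ell(2d+2)+1$.

\medskip\noindent\emph{(iii)$\Rightarrow$(iv)} is immediate.

\medskip\noindent\emph{(iv)$\Rightarrow$(ii).}
We may take $\kappa$ to be an integer. Write $T=T_n$, $u=u_n$ and $x=x^u$. Let the operators $\Lambda(t)\colon Y\to\R^N$ solve
\[
\dot\Lambda=-\Lambda\sum_ju_jDv_j(x),\qquad\Lambda(T)=Dg(x(T)).
\]
They are bounded uniformly in $n$. For $u'\in\cU_T$, Gronwall's inequality gives $\|x^{u'}-x\|_\infty\le C\|u'-u\|_1$. Differentiating $\Lambda(x^{u'}-x)$ and integrating, we obtain
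\[
E_T(u')-E_T(u)=\sum_j\int_0^T(u_j'-u_j)\Lambda v_j(x)\dd t+O(\|u'-u\|_1^2).
\]

Fix a unit vector $\lambda\in\R^N$. For a monomial $B$, viewed as a vector field, put $h_B(t)=\lambda\cdot\Lambda(t)B(x(t))$. Let $m_i$ be the maximum of $|h_B(t)|$ over $t\in[0,T]$ and $|B|=i$. Applying (iv) to $y=\eps\lambda$ and letting $\eps\downarrow0$ gives $m_1\ge T^\kappa$. Direct differentiation shows that
\[
\dot h_B=\sum_ju_jh_{[a_j,B]},\qquad h_B(T)=\lambda\cdot(Bg)(x(T)).
\]
Put $b=\max_{|B|\le\kappa+1}|h_B(T)|$. Then $m_i\le b+CTm_{i+1}$ for $i\le\kappa+1$, and $m_{\kappa+2}\le C$. Hence $T^\kappa\le2b+CT^{\kappa+1}$, so $b\ge T^\kappa/4$ for large $n$, uniformly in $\lambda$.

Thus all $N$ singular values of the matrix with columns $(Bg)(x(T))$, $|B|\le\kappa+1$, are at least $T^\kappa/4$. By the Cauchy--Binet formula, one of its maximal minors has modulus at least $cT^{N\kappa}$. Passing to a subsequence, we find a fixed $\Delta=\Delta_{\mathbf P}$ with
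\[
|\Delta(x^{u_n}(T_n))|\ge cT_n^{N\kappa}.
\]

Take $k=2N\kappa$. By Lemma~\ref{lem:model}(a), for large $n$ the points $(T_n,\delta_{T_n}^{-1}z_k(u_n))$ lie in a semialgebraic set
\[
\bigl\{(T,z):T>0,\ z\in\delta_C\BB_k,\ |p_k(\delta_Tz)|\le CT^{k+1},\ |p_k^\Delta(\delta_Tz)|\ge cT^{N\kappa}\bigr\}.
\]
Its closure meets $\{T=0\}$. By (S2), it contains an analytic curve $(T(t),z(t))$, $t>0$, with $T(0)=0$. Let $\ell=\ord T$, and let $Z$ be the Taylor series of $\delta_{T(t)}z(t)$. This is a Lie arc whose component of degree $j$ is divisible by $t^{\ell j}$. Consequently, for every smooth $f$,
\[
f[Z]=p_k^f(Z(t))+O(t^{\ell(k+1)}).
\]
It follows that $d=\ord\Delta[Z]\le\ell N\kappa$, and that $g[Z]=O(t^{\ell(k+1)})$ with $\ell(k+1)\ge2d+1$. Discarding the terms of $Z$ beyond $t^{2d}$ gives (ii). \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

Denote the domain of~\eqref{eq:sphere} by $A_{T,\eps}$. These sets form a semialgebraic family. Over each piece of the base given by (S3), the maps~\eqref{eq:sphere} become a continuous family of maps from one space to $\R^N\setminus\{0\}$. They are therefore homotopic to each other. So the pairs $(T,\eps)$ for which~\eqref{eq:sphere} is null-homotopic form a semialgebraic set, and $\eps_k$ is a semialgebraic function. Since $\eps_k(T)\le CT$, the first assertion follows from (S1).

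Let $\sigma_k(T)$ be the distance from $p_k$ to $C(\delta_T\BB_k;\R^N\setminus\{0\})$ in the uniform norm on $\delta_T\BB_k$. Following~\cite{FK}, we show that
\begin{equation}\label{eq:FK}
\eps_k\le\sigma_k\le2\eps_k .
\end{equation}
If $\eps>\sigma_k(T)$, there is a nowhere vanishing $\Psi$ with $|\Psi-p_k|<\eps$. On $A_{T,\eps}$, the linear homotopy from $p_k$ to $\Psi$ avoids zero. Moreover, $\Psi$ is null-homotopic because $\delta_T\BB_k$ is convex. This proves the first inequality.

If $\eps>\eps_k(T)$, the map~\eqref{eq:sphere} is null-homotopic. By the homotopy extension property of the pair $(\delta_T\BB_k,A_{T,\eps})$, it extends to a nowhere vanishing $\Psi$ on $\delta_T\BB_k$. On the closed set $\{|p_k|\le\eps\}$, replace $\Psi$ by $\Psi\min\{1,\eps/|\Psi|\}$. This changes nothing where $|p_k|=\eps$. The new map is continuous, nowhere zero, and within $2\eps$ of $p_k$. This proves~\eqref{eq:FK}.

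Composition with $z_k$ turns a nowhere vanishing map on $\delta_{CT}\BB_k$ into one on $\cU_T$. Composition with $z\mapsto u_{T,\delta_T^{-1}z}$ turns a nowhere vanishing map on $\cU_T$ into one on $\delta_{cT}\BB_k$. Lemma~\ref{lem:model} therefore gives
\[
\sigma_k(cT)-CT^{k+1}\le\sigma(T)\le\sigma_k(CT)+CT^{k+1}.
\]
By~\eqref{eq:FK}, $\sigma(T)\asymp T^{\beta_k}$ if $\beta_k<k+1$, and $\sigma(T)=O(T^{k+1})$ otherwise. This proves (a).

Suppose that $E_T$ has a continuous right inverse $y\mapsto u^y$ on the ball $|y|\le\eps$. If $\Psi$ is continuous and $|\Psi-E_T|\le\eps$, then $y\mapsto y-\Psi(u^y)$ maps this ball into itself. By Brouwer's theorem, $\Psi$ has a zero. Thus $\sigma(T)\ge\eps$, and (b) follows from Theorem~\ref{thm:arc}(iii) and Lemma~\ref{lem:ball}.

Finally, let $N=1$. The paths $s\mapsto u\mathbf 1_{[0,s]}$ show that $\cU_T$ is connected, so a nowhere vanishing $\Psi$ has constant sign. If $|\Psi-E_T|\le\eps$, then one of $\pm\eps$ is not in $\cR_T$. Hence $\rho\le\sigma$, which proves (c). \qed

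\subsection{Proof of Theorem~\ref{thm:volume}}

Fix $k$, with $k\ge\nu$ if $\nu$ is finite, and put $\Phi_T=p_k\circ\delta_T$ on $\ff_k$.

\medskip\noindent\emph{Step 1: minors of the model.}
Choose a basis of $\ff_k$ made of bracket monomials. For a basis element $B$,
\[
\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\Phi_T(z*sB)=T^{|B|}\bigl(\pi_k(e^{\delta_Tz}B)g\bigr)(\vartheta).
\]
Regard $\delta_Tz$ as a Lie arc in the variable $T$. The right-hand side equals $T^{|B|}(Bg)[\delta_Tz]$ modulo $T^{k+1}$. The minor of $D\Phi_T(z)$ in the left-invariant directions $\mathbf B$ is therefore a polynomial in $(T,z)$ congruent to
\begin{equation}\label{eq:minor}
T^{|B_1|+\dots+|B_N|}\,\Delta_{\mathbf B}[\delta_Tz]\pmod{T^{k+1}}.
\end{equation}
The coefficient of $T^j$ in $\Delta_{\mathbf B}[\delta_Tz]$ is a combination of the numbers $(L_w\Delta_{\mathbf B})(\vartheta)$ with $|w|=j$. Hence all $N\times N$ minors of $D\Phi_T$ are $O(T^{\min\{\nu,k+1\}})$ on bounded sets.

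If $\nu<\infty$, then by multilinearity the minimum in~\eqref{eq:nu} is attained at a tuple $\mathbf B$ of basis elements and a word $w=i_1\dots i_j$. Let $h(z)$ be the coefficient of $T^\nu$ in~\eqref{eq:minor} for this tuple. The coefficient of $s_1\cdots s_j$ in $h(s_1a_{i_1}*\dots*s_ja_{i_j})$ is $(L_w\Delta_{\mathbf B})(\vartheta)\ne0$. So $h$ is a nonzero polynomial.

\medskip\noindent\emph{Step 2: upper bound.}
By Lemma~\ref{lem:model}(a), $\cR_T$ lies within $CT^{k+1}$ of $A_T=\Phi_T(\delta_C\BB_k)$. By (S4), there is a semialgebraic family of sets $\Gamma_T\subset\delta_C\BB_k$ that $\Phi_T$ maps bijectively onto $A_T$. They have dimension at most $N$, and so have uniformly bounded $N$-dimensional measure. Each is a finite union of smooth manifolds. The area formula and Step~1 give $\vol A_T\le CT^{\min\{\nu,k+1\}}$. By~\eqref{eq:tube}, the same bound holds for $\vol\cR_T$. If $\nu=\infty$, then $k$ is arbitrary, and the volume is flat.

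\medskip\noindent\emph{Step 3: lower bound.}
Let $\nu<\infty$. Choose $z_0$ in the interior of the set $\delta_c\BB_k$ of Lemma~\ref{lem:model}(b), with $h(z_0)\ne0$. Put
\[
z(\xi)=z_0*(\xi\cdot\mathbf B),\qquad f_T(\xi)=\Phi_T(z(\xi)).
\]
By Step~1, $\det Df_T(\xi)=T^\nu\omega(T,\xi)$, where $\omega$ is a polynomial and $\omega(0,0)=h(z_0)$. On a small closed cube $I$ centered at $0$, and for small $T$, the function $\omega$ has constant sign and is bounded away from zero. The fibers of $f_T|_I$ are then finite, and their cardinality is bounded by (S3). The area formula gives $\vol f_T(I)\ge cT^\nu$.

The continuous map $\xi\mapsto E_T(u_{T,z(\xi)})$ differs from $f_T$ by at most $CT^{k+1}$ on $I$. Let $y\in f_T(I)$ be at distance greater than $CT^{k+1}$ from $f_T(\partial I)$. The Brouwer degree of $f_T$ on $I$ at $y$ is nonzero, because the Jacobian has constant sign. By homotopy invariance of the degree, $y\in\cR_T$. The set $f_T(\partial I)$ has volume zero, so~\eqref{eq:tube} yields
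\[
\vol\cR_T\ge cT^\nu-CT^{k+1}\ge c'T^\nu .
\]
The last assertion of the theorem follows from $\vol\cR_T\ge c\rho(T)^N$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Consider the system on $\ff_r$ generated by the left-invariant fields $a_1,\dots,a_m$, with initial point $0$ and observation $p_r$. Its endpoint is $z_r(u)$, and its minimum time is $\tau_r$. Its reachable observations form the set
\[
\cR_T^r=p_r(\delta_T\cK),\qquad\cK=z_r(\cU_1).
\]
This system satisfies~\eqref{eq:rank}, since $(Bp_r)(0)=(Bg)(\vartheta)$ for $|B|\le r$.

By Lemma~\ref{lem:model}(a), a control $u\in\cU_T$ produces observations in the two systems that differ by at most $CT^{r+1}$. Lemma~\ref{lem:ball}, applied at the endpoint of either system, corrects this difference in an additional time $C'T^{1+1/r}$. Therefore
\begin{equation}\label{eq:sandwich}
\cR_T\subset\cR^r_{T+C'T^{1+1/r}},\qquad\cR^r_T\subset\cR_{T+C'T^{1+1/r}} .
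\end{equation}
Both minimum times tend to zero with $y$, by Lemma~\ref{lem:ball}. The first assertion follows.

Lemma~\ref{lem:model} gives $\delta_c\BB_r\subset\cK\subset\delta_C\BB_r$. For $0<\eps<1/2$, concatenation gives $(\delta_{1-\eps}\cK)*(\delta_{c\eps}\BB_r)\subset\cK$. As $\cK$ is bounded, it thus contains a uniform neighborhood of $\delta_{1-\eps}\cK$. So there is a finite union of cubes $\cK_\eps$ with $\delta_{1-\eps}\cK\subset\cK_\eps\subset\cK$. By~\eqref{eq:sandwich}, for small $T$,
\[
\cR_{(1-2\eps)T}\subset p_r(\delta_T\cK_\eps)\subset\cR_{(1+\eps)T}.
\]
The distance from $0$ to the complement of the middle set is a positive semialgebraic function of $T$. By (S1), it is asymptotic to $c_\eps T^\alpha$ with rational $\alpha$. The inclusions give $\rho(T)\asymp T^\alpha$, so $\alpha$ does not depend on $\eps$. They also give
\[
(1+\eps)^{-\alpha}c_\eps\le\liminf_{T\downarrow0}T^{-\alpha}\rho(T)\le\limsup_{T\downarrow0}T^{-\alpha}\rho(T)\le(1-2\eps)^{-\alpha}c_\eps .
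\]
Letting $\eps\downarrow0$ shows that the limit exists and is positive and finite. The description of $\alpha$ follows from~\eqref{eq:sandwich} and $\delta_c\BB_r\subset\cK\subset\delta_C\BB_r$. The inequalities between the exponents follow from $\sigma\le\rho$ and Theorems~\ref{thm:stable} and~\ref{thm:volume}. \qed

\subsection{Proof of Theorem~\ref{thm:atoms}}

The map $X\mapsto(q_i+X(q_i))_i$ carries the lifted system to the analytic particle system. It preserves the observations and all the values $L_wg$. By Nagano's theorem~\cite{Nagano}, there is an analytic submanifold through $\mathbf q$ whose tangent spaces are spanned by the iterated brackets of the particle fields. We restrict the system to it.

Choose monomials $B_i$, of length at most some $r$, that form a basis of the tangent space at $\mathbf q$. Then $\varphi(\xi)=\exp(\sum_i\xi_iB_i)(\mathbf q)$ is an analytic parametrization. Put $\gamma=g\circ\varphi$, and let $D_\eps$ be the closed ball $|\xi|\le\eps$. Lemma~\ref{lem:ball}, with the observation $\varphi^{-1}$, gives the first of the inclusions
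\[
\gamma(D_{cT^r})\subset\cR_T\subset\gamma(D_{CT}).
\]
The second holds because velocities are bounded. The distance from $0$ to the complement of $\gamma(D_\eps)$ is a subanalytic function of $\eps$. By (S1), assertions (i) and (ii) are both equivalent to its positivity for all small $\eps$.

Assume this positivity, and let $y$ be as in (iii). The origin is in the closure of the semianalytic set $\{(s,\xi):s>0,\ \gamma(\xi)=y(s)\}$. By (S2) and an analytic change of parameter, there is an analytic curve $\xi(t)$ with $\xi(0)=0$ and $\gamma(\xi(t))=y(t^\ell)$. The Taylor series of $\sum_i\xi_i(t)B_i$ is the required Lie arc.

Conversely, suppose that some $\gamma(D_\eps)$ is not a neighborhood of $0$. By (S2), there is an analytic curve with $y(0)=0$ and $y(t)\notin\gamma(D_\eps)$ for small $t>0$. Suppose that $g[Z]=y(t^\ell)$. The homomorphism $f\mapsto f[Z]$ sends germs vanishing to order $k$ at $\mathbf q$ into $t^k\R[[t]]$. It therefore commutes with analytic composition, and $\xi=\varphi^{-1}[Z]$ is a formal solution of $\gamma(\xi)=y(t^\ell)$ with zero constant term. Artin's approximation theorem~\cite{Artin} states that an analytic system with such a formal solution has a convergent one. This contradicts the choice of $y$. \qed

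\subsection{Proof of Theorem~\ref{thm:depth}}

Since $\beta$ does not depend on $U$, take $U=[-1,1]^m$. For $X^i=\Xi^i-\id$, the recursion~\eqref{eq:euler} reads
\[
X^{i+1}=X^i+h\sum_j\mathrm u^i_j\widehat V_j(X^i).
\]
Its iterates have norm at most $CT$. Given $u\in\cU_T$, let $\mathrm u^i$ be the average of $u$ over $[ih,(i+1)h]$, and let $\Psi(u)=g(\mu^J)$ be the resulting output. The map $\Psi$ is continuous. The exact lifted solution satisfies the same recursion up to an error $O(h^2)$ in each step. The discrete Gronwall inequality gives
\[
|\Psi-E_T|\le C_1hT=C_1T^2/J .
\]
For $J\ge CT^{2-\beta}$, with $C$ large, this is less than $\sigma(T)/2$. Hence $\Psi$ attains every $y$ with $|y|\le\sigma(T)/2$.

For sharpness, take $Q=\R^3$, the Dirac mass at the origin as $\vartheta$, and, with cutoffs as in Section~\ref{sec:examples},
\[
V_1=(1,0,2x),\qquad V_2=(0,1,2y+x^{r-1}),\qquad g(\mu)=\int(z-x^2-y^2)\dd\mu .
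\]
Along solutions $\dot g=u_2x^{r-1}$, so $|E_T|\le T^r$. Also $\bigl((\operatorname{ad}L_1)^{r-1}L_2\bigr)g=(r-1)!$. Thus~\eqref{eq:rank} holds and $\beta=r$.

A layer with increments $\xi_i=h\mathrm u_1^i$ and $\eta_i=h\mathrm u_2^i$ changes $g$ by exactly $x_i^{r-1}\eta_i-\xi_i^2-\eta_i^2$. Put $l=\sum_i(|\xi_i|+|\eta_i|)\le2T$. Since $|x_i|\le l$, the Cauchy--Schwarz inequality gives
\[
g(\mu^J)\le l^r-\frac{l^2}{2J}.
\]
The right-hand side is nonpositive when $2J(2T)^{r-2}\le1$. \qed

\end{document}
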